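# A short proof of a corrected clique theorem for facets of the knapsack polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Escudero, Garín and Pérez (2003) stated that certain inequalities, built from a strong minimal cover and a maximal clique, always define facets of the knapsack polytope. The statement is shown to be false, even for the first example of their paper. It is replaced by a necessary and sufficient condition on pairs of variables, which holds for every minimal cover and gives the dimension of the face as well. The proof uses one exchange argument and no lifting theory. For a given minimal cover, all the facets of this clique type can be listed, in compact form, with $O(n\log n)$ arithmetic operations.

*Keywords:* Knapsack polytope; Facets; Minimal covers; Maximal cliques; Lifted cover inequalities

## 1. Introduction and preliminaries

Let $N=\{1,\dots,n\}$, and let $P$ be the convex hull of the 0–1 solutions of

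$$\sum_{j\in N}a_jx_j\le a_0, \tag{1}$$

where $a_0\ge a_1\ge\dots\ge a_n>0$ are integers. Since $P$ contains the origin and the unit vectors, its facets are its faces of dimension $n-1$.

The *weight* of $F\subseteq N$ is $a(F)=\sum_{j\in F}a_j$. The set $F$ is *feasible* if $a(F)\le a_0$, and it is a *cover* otherwise. A cover is *minimal* if all its proper subsets are feasible. A set $C$ is a *clique* if $a_j+a_k>a_0$ for all distinct $j,k\in C$.

Fix a minimal cover $S$ and put $s=|S|$, so that $s\ge2$. Let $S_h$ consist of the first $h$ elements of $S$, with $S_h=S$ for $h\ge s$, and put $T_h=S-S_h$. For $0\le h\le s$, the set $S_h$ is a heaviest subset of $S$ of its size, and $T_h$ is a lightest one of its size.

The *extension* of $S$ is $E(S)=S\cup\{j\in N:a_j\ge a(S_1)\}$. The cover is *strong* if $\{j\}\cup T_1$ is feasible for every $j\in N-E(S)$.

Following Balas [3] and Balas and Zemel [4], define the integer $\pi_j\in\{0,\dots,s-1\}$, for $j\in N-S$, by

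$$a(S_{\pi_j})\le a_j<a(S_{\pi_j+1}), \tag{2}$$

and split $N-S$ into

$$I=\{j\in N-S:\ \{j\}\cup T_{\pi_j+1}\text{ is feasible}\},\qquad J=(N-S)-I.$$

With each $K\subseteq J$ we associate the inequality

$$\sum_{j\in N}\beta_jx_j\le s-1,\qquad
\beta_j=\begin{cases}1,& j\in S,\\ \pi_j+1,& j\in K,\\ \pi_j,&\text{otherwise.}\end{cases} \tag{3}$$

In this notation (see Remark 2.1), the main theorem of Escudero, Garín and Pérez reads as follows.

**Statement** ([5, Theorem 3.2]). *If $S$ is a strong minimal cover and $C$ is a maximal clique meeting $J$, then (3) with $K=J\cap C$ defines a facet of $P$.*

Facets of type (3) have a long history. Balas [3] proved validity for $K=\emptyset$. Balas and Zemel [4] identified the facets lifted from $S$ with the vertices of an auxiliary polyhedron, and the argument in [5] relies on that theorem. Nemhauser and Vance [8] described the sets $K$ that yield facets as the maximal sets satisfying a weight condition on each of their subsets; see also [6, Theorem 2]. Zemel [11] showed that one such facet can be computed or recognized in $O(ns)$ time. For more recent sequence-independent lifting procedures, see [7,10].

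The Statement is false, so it cannot be proved as published. We know of no earlier correction. In this note we determine exactly when its conclusion holds, and thereby prove every true instance of it. The cover need not be strong, and the clique need not be maximal. Our facet criterion can be viewed as the clique case of the characterization in [8], but neither that result nor those of [4,5] are used in the proof. A single exchange step takes the place of the auxiliary polyhedron and the aggregated variables of [5].

Section 2 gives the exchange step and proves validity. Section 3 contains the corrected theorem, the $O(n\log n)$ procedure and two counterexamples. Section 4 concludes.

## 2. Obtaining valid inequalities

Let $K\subseteq J$. The *value* of a set $F$ is $\sum_{j\in F}\beta_j$, and a feasible set of value $s-1$ is called *tight*. The three facts below are essentially known. The first is the idea behind the coefficients of [3], and the other two are found in [4,5]. We prove them from the definitions.

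**Proposition 2.1.** *Let $F$ be feasible and $j\in F-S$. Then $S-F$ has more than $\pi_j$ elements, and replacing $j$ by any $\pi_j$ of them gives a feasible set.*

**Proof.** By (2), a set of at most $\pi_j$ elements of $S$ weighs at most $a_j$, so it can replace $j$ without loss of feasibility. The set $S-F$ cannot be that small, since the result would contain the cover $S$. □

If $j\notin S\cup K$, this exchange preserves the value. We then say that it *eliminates* $j$.

**Proposition 2.2.** *For $j\in N-S$, let $r_j$ be the largest number of elements of $S$ in a feasible set containing $j$. Then*

$$r_j=\begin{cases}s-1-\pi_j,& j\in I,\\ s-2-\pi_j,& j\in J,\end{cases}$$

*and the maximum is attained by $\{j\}\cup T_{\pi_j+1}$ and $\{j\}\cup T_{\pi_j+2}$, respectively.*

**Proof.** For $j\in I$, combine Proposition 2.1 with the definition of $I$.

For $j\in J$, the definition gives $0\le r_j\le s-2-\pi_j$. By (2), the set $\{j\}\cup T_{\pi_j+2}$ is lighter than $S_{\pi_j+1}\cup T_{\pi_j+2}$. The latter is a proper subset of $S$, so both are feasible. □

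**Proposition 2.3.** *If $K\subseteq J$ is a clique, then (3) is valid for $P$.*

**Proof.** Take a feasible set and eliminate its indices outside $S\cup K$, one at a time. If the result misses $K$, it is a proper subset of $S$ and has value at most $s-1$. Otherwise it contains exactly one $k\in K$, and its value is at most $\pi_k+1+r_k=s-1$. □

**Remark 2.1.** The inequality of [5] is written in terms of $\bar c_j=c_j+s-1-z_j$, for $j\in N-S$. Here $c$ is the incidence vector of $E(S)$, and $z_j$ is the maximum of $|F\cap E(S)|$ over the feasible sets $F$ containing $j$. As $S$ is a cover formed by the lightest elements of $E(S)$, we have $z_j=c_j+r_j$. Hence $\bar c_j=\pi_j$ on $I$ and $\bar c_j=\pi_j+1$ on $J$.

The coefficients chosen in [5] are $\bar c_j$ on $I\cup(J\cap C)$ and $\bar c_j-1$ on $J-C$, with the indices outside $E(S)$ omitted. For a strong cover, those indices lie in $I$ and have $\pi_j=0$. So inequality (19) of [5] is exactly (3) with $K=J\cap C$.

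## 3. Identifying the facet-defining inequalities

Call two distinct indices $j,k\in J$ *partners* if

$$w(j,k):=a_j+a_k+a(T_{\pi_j+\pi_k+2})\le a_0. \tag{4}$$

**Theorem 3.1.** *Let $S$ be a minimal cover, let $K\subseteq J$ be a clique, and let $D$ be the set of indices in $J-K$ with no partner in $K$. Then (3) defines a face of $P$ of dimension $n-1-|D|$. In particular, it defines a facet if and only if every index in $J-K$ has a partner in $K$.*

**Proof.** The inequality is valid by Proposition 2.3.

*Lower bound.* Take the following $n-|D|$ sets:

- (i) $S-\{i\}$, for $i\in S$;
- (ii) $\{j\}\cup T_{\beta_j+1}$, for $j\in I\cup K$;
- (iii) $\{j,k\}\cup T_{\pi_j+\pi_k+2}$, for $j\in J-(K\cup D)$, where one partner $k\in K$ is chosen for each $j$.

They are feasible by the minimality of $S$, Proposition 2.2 and (4), respectively. Since $|T_h|\ge s-h$, each has value at least $s-1$, and so each is tight.

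The incidence vectors in (i) are linearly independent, because the all-ones matrix minus the identity is nonsingular for order $s\ge2$. Each later set contains an index $j$ that occurs in no set before it. Thus all $n-|D|$ vectors are linearly independent, and the face has dimension at least $n-1-|D|$.

*Upper bound.* Let $F$ be a tight set containing some $j\in J-K$. By elimination we may assume that $F\subseteq S\cup K\cup\{j\}$. By Proposition 2.2, $j$ and $F\cap S$ together contribute at most $s-2$ to the value. So $F$ contains an index $k$ of the clique $K$, and only one. Tightness gives $|F\cap S|=s-2-\pi_j-\pi_k$, whence $w(j,k)\le a(F)\le a_0$. Therefore $j\notin D$.

It follows that the face satisfies $x_j=0$ for all $j\in D$, as well as equality in (3). These $|D|+1$ equations are independent, so its dimension is at most $n-1-|D|$. □

**Remark 3.1.** The argument in [5] fails at its last step. The incidence vector $\delta$ of $J\cap C$ is declared a vertex of the Balas–Zemel polyhedron on the grounds that the constraints of all singletons $\{j\}$, $j\in J$, hold with equality. These constraints read $\delta_j\le1$, whereas $\delta_j=0$ for $j\in J-C$. That step is thus correct only in case (a) below.

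**Corollary 3.1.** *Let $S$ be a minimal cover, $C$ a clique and $K=J\cap C$.*

- (a) *If $J\subseteq C$, then (3) defines a facet.*
- (b) *If (3) defines a facet, then $K$ is maximal among the cliques contained in $J$.*
- (c) *If $S$ is strong and $s\le4$, the converse of (b) holds.*

**Proof.** In (a), $J-K$ is empty. For (b), partners satisfy $a_j+a_k\le a_0$, so no index of $J-K$ can be added to the clique $K$.

For (c), let $j\in J-K$. By maximality, $a_j+a_k\le a_0$ for some $k\in K$. As $S$ is strong, $J\subseteq E(S)$, and so $\pi_j,\pi_k\ge1$. Then $T_{\pi_j+\pi_k+2}=\emptyset$, and (4) holds. □

When (3) is not a facet, only the coefficients in $D$ need to change. The argument is the usual one of sequential lifting [9].

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, there is a set $K'$ with $K\subseteq K'\subseteq K\cup D$ whose inequality (3) defines a facet.*

**Proof.** Choose $K'$ maximal among the subsets of $J$ that contain $K$ and give a valid inequality. No $j\in J-(K\cup D)$ lies in $K'$, for its set (iii) would then have value at least $s$.

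For $j\in J-K'$, some feasible set violates the inequality of $K'\cup\{j\}$. By integrality, this set contains $j$ and is tight for $K'$. By elimination, it can be taken inside $S\cup K'\cup\{j\}$. Listing these sets after the sets (i) and (ii) for $K'$ gives $n$ linearly independent tight vectors, as before. □

We next show that the missing condition can be checked within the time bound announced in [5]. This is the only place where an outside result is needed. A matrix $M$ is *inverse Monge* if

$$M_{jk}+M_{j'k'}\ge M_{jk'}+M_{j'k}\qquad\text{for all } j<j',\ k<k'.$$

If its entries can be evaluated in constant time, all row maxima of such a $u\times v$ matrix can be found in $O(u+v)$ time [1]. The same holds for row minima, by changing signs and reversing the columns. This tool is familiar from knapsack algorithms; see e.g. [2].

**Proposition 3.1.** *Given a minimal cover $S$, all the cliques $K\subseteq J$ for which (3) defines a facet can be listed with $O(n\log n)$ arithmetic operations and comparisons, each clique being specified by two indices.*

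**Proof.** Sorting, partial sums and binary search give the numbers $a(T_h)$ and $\pi_j$ and the set $J$. The case $J=\emptyset$ is trivial, so renumber $J$ as $1,\dots,m$, keeping its order.

*Candidates.* For $l\in J$, find by binary search the number $p_l$ of indices $k<l$ with $a_k+a_l>a_0$. Then $K_l=\{1,\dots,p_l\}\cup\{l\}$ is a clique, and it contains every clique in $J$ whose last element is $l$. By Corollary 3.1(b), it suffices to test $K_1,\dots,K_m$.

*Searching.* Form, implicitly, the $m\times m$ matrix of the values $w(j,k)$, using the same formula on the diagonal. It is inverse Monge, since $a(T_h)$ is convex in $h$ and $\pi_j$ is monotone in $j$.

Given any ordering of the columns, we can find the first two entries exceeding $a_0$ in every row, as far as they exist, in total time $O(m\log m)$. To do so, halve the ordered list of columns recursively into blocks. At each level, each row keeps only its first two blocks containing such an entry. The halves of these blocks are tested by computing row maxima, one block at a time, on the rows concerned. One scan of $1,\dots,m$ gives every block its rows and columns in their natural order, so [1] applies. Each row takes part in at most four tests and each column in at most one, so a level costs $O(m)$. With row minima, the same method finds the first entries not exceeding $a_0$.

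*Testing.* Use this search to compute, for all $j\in J$,

$$g_j=\min\{k\in J:\ k=j\ \text{ or }\ w(j,k)\le a_0\}.$$

An index $j$ belongs to $\{1,\dots,p_l\}$ or has a partner there exactly when $g_j\le p_l$. By Theorem 3.1, $K_l$ therefore fails exactly when some $j\ne l$ has $g_j>p_l$ and $w(l,j)>a_0$.

Now order the columns by nonincreasing $g_j$. A second search finds, in every row $l$, the first column $j\neq l$ with $w(l,j)>a_0$. Accept $K_l$ if there is no such column or if it has $g_j\le p_l$. □

By Corollary 3.1(b), each accepted clique equals $J\cap C$ for any maximal clique $C$ containing it. So, for a strong cover with $J\neq\emptyset$, the procedure returns precisely those inequalities of the Statement that are facets.

**Example 3.1.** The constraint

$$5x_1+3x_2+3x_3+3x_4+2x_5+2x_6+2x_7+2x_8\le6$$

comes from [4] and is Example 3.1 of [5]. The minimal cover $S=\{5,6,7,8\}$ is strong, since $E(S)=N$. We have $\pi_1=2$, $\pi_2=\pi_3=\pi_4=1$ and $J=\{1,2,3,4\}$. Any two of the indices $2,3,4$ are partners. Hence the cliques $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$ listed in [5] do give facets.

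However, $C=\{1,5\}$ is also a maximal clique meeting $J$. It gives

$$3x_1+x_2+x_3+x_4+x_5+x_6+x_7+x_8\le3.$$

The only tight sets are $\{1\}$ and the four triples in $S$. The face has dimension $4$ rather than $7$, which refutes the Statement. In Theorem 3.1, $D=\{2,3,4\}$.

**Example 3.2.** A better choice of clique does not rescue the Statement. Take

$$8x_1+5x_2+5x_3+3x_4+3x_5+3x_6+3x_7+3x_8\le12, \tag{5}$$

with the strong minimal cover $S=\{4,\dots,8\}$. Here $\pi_1=2$, $\pi_2=\pi_3=1$ and $J=\{1,2,3\}$. The only maximal cliques meeting $J$ are $\{1,2\}$ and $\{1,3\}$, and both lie inside $J$. They give

$$3x_1+2x_2+x_3+x_4+\dots+x_8\le4,$$

$$3x_1+x_2+2x_3+x_4+\dots+x_8\le4.$$

Multiplying (5) by $2/5$ and rounding down yields the valid inequality

$$3x_1+2x_2+2x_3+x_4+\dots+x_8\le4, \tag{6}$$

which strictly dominates both. So neither is a facet. Accordingly, there are no partners, since $w(1,2)=w(1,3)=w(2,3)=13$.

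By Corollary 3.2, inequality (6) is a facet, although no clique produces it from $S$. The example also shows that the bound $s\le4$ in Corollary 3.1(c) is best possible.

## 4. Conclusions

The clique construction of [5] always gives valid inequalities. Even for a strong minimal cover, however, it may give no facet at all, and it may miss facets with integer coefficients lifted from that cover. For any minimal cover, the inequality of a clique $C$ is a facet exactly when each index in $J-C$ has a partner in $J\cap C$, and each index without one lowers the dimension of the face by one. This follows from a single exchange step and an explicit list of tight sets. The condition can be checked for all cliques together with $O(n\log n)$ operations.
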